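# PeReGrine: Real-Time Private Stream Release with Error Nearly Linear in Description Length

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Sensor streams are full of regularity, and a private algorithm that exploits it can be far more accurate than one that perturbs every count. An offline algorithm can exploit any regularity that has a short description. The real-time algorithm PeGaSus exploits sparse and stable regions, and its authors asked how to go further.

We present PeReGrine, a real-time algorithm satisfying pure $\epsilon$-differential privacy. It takes a prior $\pi$ on any countable family of public model streams with values in a compact metric space. On every stream $x$, its expected total error is $O(\Phi\ln(1+\Phi)/\epsilon)$, where $\Phi=1+\inf_z\{\ln(1/\pi(z))+\epsilon\, d(x,z)\}$ and $d$ is the total distance between streams. This is the guarantee of the offline exponential mechanism up to one logarithm, with no further dependence on the stream length.

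We deduce a conversion from offline to real-time release. Any family of purely private offline algorithms has a real-time counterpart with the following property. On each stream where the family has error at most $a/\eta$ at every budget $\eta\le\epsilon$, the counterpart has error $O((a+1)\ln^2(2+\epsilon T\Delta)/\epsilon)$. Here $T$ is the length and $\Delta$ is the diameter of the value space. The conversion fails in general if only one budget is compared, or if the offline algorithms are only approximately private. Our results concern accuracy, as the model families may be exponentially large.

## 1 INTRODUCTION

Buildings, roads and networks produce counts of human activity that must be published as they arrive. These counts stay flat overnight, repeat from week to week, and move together across sensors. When the whole dataset is available in advance, data-dependent private algorithms can turn such structure into much lower error [16, 20].

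Chen, Machanavajjhala, Hay and Miklau [8] brought this idea to real-time release with PeGaSus, which perturbs the counts, privately groups nearly constant stretches, and smooths within groups. They asked for methods that tune themselves and that recognize structure beyond sparsity and stability. Behind these requests is a general question: *how much of the accuracy of data-dependent offline algorithms can be had in real time?*

There is a natural target. Suppose a model stream $z$ has description length $K(z)=\ln(1/\pi(z))$. Offline, the exponential mechanism [22] has expected error at most $d(x,z)+2K(z)/\epsilon$ for every $z$. In real time, the choice of model may have to be revised about $K$ times, and splitting the budget among the revisions costs $K^2/\epsilon$. The bounds for purely private prediction from experts contain this quadratic term [2, 19]. For a single count per step, it is no better than the Laplace mechanism once $K\ge\sqrt T$.

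We show that the cost can be made nearly linear in $K$. Our contributions are as follows.

- We design PeReGrine, which meets the offline target up to one logarithm for every countable family of public models in a compact metric space (Theorem 3.1). It needs no horizon and no tuning beyond the prior. For binary streams that equal one of $|Z|$ models and $\epsilon\le1$, the error is $O(\ln|Z|\ln\ln|Z|/\epsilon)$, against a lower bound of $\Omega(\ln|Z|/\epsilon)$.
- We convert any purely private offline algorithms with budgets $\epsilon,\epsilon/2,\epsilon/4,\dots$ into one real-time algorithm. On each stream, its error is within a logarithm of a weighted sum of their errors plus a logarithmic multiple of $1/\epsilon$ (Theorem 5.2). For convex classes of fractional counts under metric privacy, a single budget suffices (Corollary 5.3).
- We prove a converse on finite value spaces. The error of any private algorithm that forecasts each value before reading it is, up to constants, at least our target for some prior (Theorem 6.1).
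- We show that the hypotheses of the conversion cannot be dropped, and that no choice of *Smoother* gives PeGaSus our guarantee (Theorems 6.3 and 6.4).

Section 2 sets up the model. Section 3 describes and analyzes PeReGrine, and Section 4 applies it to specific structures and queries. Section 5 gives the conversion and Section 6 the lower bounds. Sections 7 and 8 discuss related work and open questions.

## 2 PRELIMINARIES

### 2.1 Stream data model

A stream is a sequence $x=x_1,x_2,\dots$ in a compact metric space $(\mathcal X,\rho)$ of diameter at most $\Delta$. For a finite set $I$ of time steps, let
$$d_I(x,x')=\sum_{t\in I}\rho(x_t,x'_t).$$
We write $d_T$ when $I=\{1,\dots,T\}$.

*Example 2.1.* Suppose there are $m$ states, such as WiFi access points, and at most $V$ events per step. A *count stream* has $\mathcal X=\{c\in\mathbb Z_{\ge0}^m:\|c\|_1\le V\}$ with the $L_1$ metric. Binary streams are the case $m=V=1$.

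A *model family* is a countable set $Z$ of public streams with a probability distribution $\pi$ of full support. Models do not depend on the private stream, and their values at time $t$ need only be available at time $t$. We put $K(z)=\ln(1/\pi(z))$. For $c\in Z$, let
$$B_I(c,r)=\{z\in Z:d_I(z,c)<r\},$$
which is empty when $r\le0$.

### 2.2 Releasing streams

An algorithm outputs a stream $\hat x$ in $\mathcal X$, and its *error* at time $T$ is $\mathbb E\,d_T(x,\hat x)$. For count streams this is the total $L_1$ error of the unit counting query, which [8] reports in normalized form. A real-valued estimate outside $\mathcal X$ can be moved to a nearest point of $\mathcal X$, at most doubling its error.

An *offline* algorithm reads all of $x_1,\dots,x_T$ first. A *real-time* algorithm releases $\hat x_t$ before reading $x_{t+1}$. A *forecaster* releases $\hat x_t$ before reading $x_t$.

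### 2.3 Privacy for streams

*Definition 2.2.* An algorithm $\mathcal A$ is *$\epsilon$-private* if, for all $T$, all prefixes $x,x'$ of length $T$ and all output events $O$,
$$\Pr[\mathcal A(x)\in O]\le e^{\epsilon d_T(x,x')}\Pr[\mathcal A(x')\in O].$$

This is metric privacy [6]. For count streams it is equivalent, by group privacy, to the pure event-level $\epsilon$-differential privacy of [8, 10]. Only Section 6.2 uses approximate $(\epsilon,\delta)$-differential privacy, with neighbors differing in one event.

We use two standard mechanisms [12, 22].

- *Laplace.* Adding $\mathrm{Lap}(b)$ to a function that is 1-Lipschitz for $d_I$ gives probability ratios at most $e^{d_I(x,x')/b}$. Also, $\Pr[|\mathrm{Lap}(b)|>ab]=e^{-a}$.
- *Exponential.* Drawing $c$ from a finite set $C$ with probability proportional to $e^{-d_I(x,c)}$ gives probability ratios at most $e^{2d_I(x,x')}$. The distance $d_I(x,c)$ exceeds its minimum over $C$ by more than $\ln|C|+a$ with probability at most $e^{-a}$.

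All constants hidden in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

## 3 PEREGRINE STREAM RELEASE

**Theorem 3.1.** *For every compact $\mathcal X$, model family $(Z,\pi)$ and $\epsilon>0$, there is an $\epsilon$-private real-time algorithm such that, for every stream $x$, time $T$ and model $z$,*
$$\mathbb E\,d_T(x,\hat x)=O\!\left(\frac{\Phi\ln(1+\Phi)}{\epsilon}\right),\qquad \Phi=\Phi_T(x,z):=1+K(z)+\epsilon\,d_T(x,z).$$
*If $\epsilon\Delta\le9$, the algorithm is a forecaster.*

We first normalize. Let $\kappa=\max\{1,\lceil\epsilon\Delta/9\rceil\}$. Repeat each step of every stream $\kappa$ times and replace $\rho$ by $\epsilon\rho/(9\kappa)$. The diameter is now at most 1, and distances between streams are multiplied by $\epsilon/9$.

Run a 9-private forecaster on the expanded stream, and at each original step release one of its $\kappa$ forecasts, chosen uniformly. This is real-time and $\epsilon$-private, and its error is $9/\epsilon$ times the forecaster's. So for the rest of this section **we assume diameter at most 1 and construct a 9-private forecaster**, whose output we call $y$.

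The forecaster has three modules.

- ***Predictor:*** forecasts from public weights $p$ on the models.
- ***Grouper:*** closes the current group of time steps once the forecasts have accumulated enough error.
- ***Reweighter:*** examines unions of closed groups, occasionally updates $p$, and then permanently retires the data it used.

The *Reweighter* waits for a stretch of data that is close to a small public codebook although its halves were not close to theirs. One private selection from that codebook confines a good model to a set of very small weight. The information gained is proportional to the number of groups used, so those groups can be discarded. Each time step thus takes part in at most one selection.

Throughout, $\ell(n)=8\ln(n+1)$ and $r_n=200\,\ell(n)$. Unspecified choices follow a fixed enumeration of $Z$.

**Algorithm 1** Predict-Group-Reweight Stream Release (PeReGrine)

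```
1: p ← π;  q ← π;  n ← 1;  G_1 ← ∅
2: for each time t do
3:     add t to G_n and release the Predictor's forecast y_t
4:     read x_t
5:     if the Grouper closes G_n then
6:         update q as in Section 3.2
7:         for each node v ending at n, smallest first, do Reweighter(v)
8:         n ← n + 1;  G_n ← ∅
```

### 3.1 Design of the *Predictor*

Suppose group $G_n$ starts at time $s$. The weights $p$ are fixed while the group is open. At time $t$, define the *core*
$$A_t=\{z\in Z:\ p(B_{[s,t]}(z,2r_n))>1/2\}.$$
If $A_t$ is empty, the *Predictor* follows the first model. Otherwise let $z,z'$ be independent draws from $p(\cdot\mid A_t)$. By averaging, some $a\in A_t$ satisfies $\mathbb E\rho(a_t,z_t)\le\mathbb E\rho(z'_t,z_t)$. The *Predictor* releases $y_t=a_t$.

Call a ball $B_{[s,t]}(c,r_n)$ *heavy* if its $p$-weight exceeds $1/2$.

**Lemma 3.2.** *If $z^*$ lies in a heavy ball $B_{[s,t]}(c,r_n)$, then $d_{[s,t]}(y,z^*)\le24r_n$.*

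*Proof.* The cores shrink with time. Two members of $A_\tau$ have intersecting balls of radius $2r_n$, so their distance on $[s,\tau]$ is below $4r_n$.

The heavy ball is contained in $A_t$ by the triangle inequality. Hence $z^*\in A_\tau$ and $p(A_\tau)>1/2$ for all $\tau\in[s,t]$. With $z\sim p(\cdot\mid A_\tau)$, the choice of $y_\tau$ gives
$$\rho(y_\tau,z^*_\tau)\le\mathbb E\rho(y_\tau,z_\tau)+\mathbb E\rho(z_\tau,z^*_\tau)\le3\,\mathbb E\rho(z_\tau,z^*_\tau)\le6\sum_{z\in A_\tau}p(z)\rho(z_\tau,z^*_\tau).$$
Now sum over $\tau$. Each $z$ belongs to the core on an initial segment of $[s,t]$, and its distance from $z^*$ on that segment is below $4r_n$. The total is at most $24r_n$. □

### 3.2 Design of the *Grouper*

The usual sparse vector guarantee would introduce a factor $\ln T$. To avoid it, our *Grouper* concentrates its attention on times when the models anticipate an error. It keeps its own public weights $q$, and a late detection improves them.

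Let $G_n$ start at $s$. For integers $k\ge1$, let $a_k=1/(k(k+1))$, and let $\tau_k(z)$ be the first $t$ in the group with $d_{[s,t]}(z,y)\ge k$, or $\infty$ if there is none. Define
$$g_t=\sum_{k\ge1}a_k\,q\{z:\tau_k(z)=t\},\qquad H_t=\sum_{\tau=s}^{t}g_\tau\exp\big(d_{[s,\tau]}(x,y)-25r_n\big),$$
with $H_{s-1}=0$. The *Grouper* draws an independent secret threshold $\Theta_n>0$ with $\Pr[\Theta_n>h]=1/(1+h)$. It closes the group at the first $t$ with $H_t\ge\Theta_n$.

The $g_t$ sum to at most 1 within a group, so every closed group satisfies
$$d_{G_n}(x,y)\ge25r_n+\ln\Theta_n.\tag{1}$$

For a time $b\ge s-1$, put
$$f_{k,b}(z)=\begin{cases}q\{z':\tau_k(z)\le\tau_k(z')\le b\}^{-1/2}&\text{if }\tau_k(z)\le b,\\0&\text{otherwise,}\end{cases}\qquad f_b=1+\sum_{k\ge1}a_kf_{k,b}.$$
When the group closes at $t$, the *Grouper* replaces $q(z)$ by $q(z)f_{t-1}(z)/\mathbb E_qf_{t-1}$.

**Lemma 3.3.** *Suppose $M$ groups have closed by time $T$. Write $\ln_+=\max\{\ln,0\}$. For every model $z^*$,*
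$$d_T(y,z^*)\le4K(z^*)+2d_T(x,z^*)+\sum_{n=1}^{M+1}\big(50r_n+2\ln_+\Theta_n+31\big).$$

*Proof.* Fix a group, and let $F_\tau=q\{z:\tau\le\tau_k(z)\le b\}$. Summing over $\tau\in[s,b]$ with $F_\tau>0$,
$$\mathbb E_qf_{k,b}=\sum_\tau\frac{F_\tau-F_{\tau+1}}{\sqrt{F_\tau}}\le2\sum_\tau\big(\sqrt{F_\tau}-\sqrt{F_{\tau+1}}\big)\le2.$$
Thus $\mathbb E_qf_b\le3$.

Take $b=t-1$ if $G_n$ closed at $t$, and $b=T$ for the open group. In both cases $H_b<\Theta_n$. Put $k=\lfloor d_{[s,b]}(y,z^*)\rfloor$ and $\nu_n=d_{[s,b]}(x,z^*)$.

Suppose $k\ge1$. Every $\tau\in[\tau_k(z^*),b]$ has $d_{[s,\tau]}(x,y)\ge k-\nu_n$, so
$$\Theta_n>H_b\ge a_k\,f_{k,b}(z^*)^{-2}\,e^{k-\nu_n-25r_n}.$$
Using $f_b\ge a_kf_{k,b}$ and $\ln(1/a_k)\le k/6+4$, we obtain
$$\gamma_n:=\ln\frac{f_b(z^*)}{\mathbb E_qf_b}\ \ge\ \frac k4-6-\ln3-\frac{\nu_n+25r_n+\ln_+\Theta_n}{2}.$$
This also holds for $k=0$, because $f_b\ge1$.

The group therefore contributes at most
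$$k+2\le4\gamma_n+2\nu_n+50r_n+2\ln_+\Theta_n+31$$
to $d_T(y,z^*)$. Finally, $\gamma_n$ is the change in $\ln q(z^*)$, where for the open group we imagine one last update with $f_T$. Since $q(z^*)$ starts at $e^{-K(z^*)}$ and never exceeds 1, we have $\sum_n\gamma_n\le K(z^*)$. □

### 3.3 Design of the *Reweighter*

A *node* is a dyadic interval $v=\{(i-1)2^j+1,\dots,i2^j\}$ of group indices, with $i\ge1$ and $j\ge0$. Its right endpoint is $n_v$, and its children are its two halves. Its *slack* is
$$\sigma_v=3|v|+\sqrt{|v|}\,\ell(n_v).$$

Nodes communicate through *records* $(I,R,U)$, consisting of a set of times, a radius, and a set of uncovered models.

- The leaf $\{n\}$ has one input record, $(G_n,r_n,U)$. Here $U$ consists of the models lying in no heavy ball $B_{G_n}(c,r_n)$.
- The inputs of any other node are the zero, one or two records passed up by its children.

We write $(I_u,R_u,U_u)$ for the inputs of a node.

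**Algorithm 2** Reweighter($v$)

```
1: I_v ← ∪_u I_u;   R_v ← Σ_u R_u − 5σ_v;   U_v ← Z;   C_v ← ∅
2: while some c ∈ Z has p(U_v ∩ B_{I_v}(c, R_v)) > 16^{−|v|} do
3:     add c to C_v and remove B_{I_v}(c, R_v) from U_v
4: if C_v ≠ ∅ and min_{c∈C_v} d_{I_v}(x,c) + Lap(√|v|) ≤ R_v + 2σ_v then
5:     draw c ∈ C_v with probability proportional to exp(−d_{I_v}(x,c))
6:     S ← ∪_u ( U_u ∩ B_{I_u}(c, R_u) )
7:     k_v ← number of groups contained in I_v
8:     multiply p by 2^{k_v} on S and renormalize;  pass up no record
9: else pass up the record (I_v, R_v, U_v)
```

Each pass through line 3 removes weight greater than $16^{-|v|}$, so $\ln|C_v|<3|v|$. When the test in line 4 succeeds, we say that $v$ *fires* and *retires* the groups in $I_v$. The set $I_v$ is the union of the groups of $v$ that were not retired earlier. In particular, firing nodes have disjoint sets $I_v$.

**Lemma 3.4.** *A firing at $v$ multiplies every weight $p(z)$ by at least $(2/3)^{k_v}$, and every weight in $S$ by at least $(4/3)^{k_v}$.*

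*Proof.* We claim that $p(S)\le2^{-|v|}$ before the update. At a leaf, $S$ is empty if $B_{G_n}(c,r_n)$ is heavy, and otherwise has weight at most $1/2$.

Now let $|v|=2h$. By line 2, each set $U_u\cap B_{I_u}(c,R_u)$ had weight at most $16^{-h}$ when its record was made. Since then, only nodes inside the right half of $v$ can have fired, and they retired at most $h$ groups in total. A firing that retires $k$ groups multiplies any weight by at most $2^k$. Hence
$$p(S)\le2\cdot2^h\cdot16^{-h}\le2^{-2h},$$
which proves the claim.

As $k_v\le|v|$, the normalizer in line 8 is
$$1+(2^{k_v}-1)p(S)\le2-2^{-k_v}\le(3/2)^{k_v}.$$
Both bounds follow. □

### 3.4 Privacy analysis

**Theorem 3.5.** *Algorithm 1 is 9-private.*

*Proof.* Consider the transcript of closing times, firing decisions and selected codewords up to time $T$. The forecasts, the weights $p$ and $q$, the numbers $g_t$, the records and the codebooks are all determined by the models and the earlier transcript. It suffices to compare the probabilities of a fixed transcript under $x$ and $x'$. Each is a product of three kinds of factors.

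A group $G$ that closes at $t$ contributes
$$\frac1{1+H_{t-1}}-\frac1{1+H_t}=\frac{H_t-H_{t-1}}{(1+H_{t-1})(1+H_t)},$$
and the open group contributes $1/(1+H_T)$. Replacing $x$ by $x'$ changes each summand of $H_t$ by a factor between $e^{-d_G(x,x')}$ and $e^{d_G(x,x')}$. So the ratio for this group is at most $e^{3d_G(x,x')}$.

The test at $v$ has ratio at most $\exp(d_{I_v}(x,x')/\sqrt{|v|})$. The selection at a firing node has ratio at most $e^{2d_{I_v}(x,x')}$.

A time step lies in one group, in at most one $I_v$ for each node size, and in at most one $I_v$ of a firing node. The coefficient of $\rho(x_t,x'_t)$ in the total exponent is thus at most $3+\sum_{j\ge0}2^{-j/2}+2<9$. □

### 3.5 Error analysis

Fix $x$, $T$ and a model $z^*$. Write $K=K(z^*)$ and $\nu=d_T(x,z^*)$. Call an index $n$ *bad* if one of the following occurs:

1. $\ln\Theta_n<-\ell(n)$.
2. A node with $n_v=n$ draws Laplace noise of magnitude above $\sigma_v$.
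3. A node with $n_v=n$ selects a codeword whose distance from $x$ exceeds the minimum by more than $\sigma_v$.

Each individual failure has conditional probability at most $e^{-\ell(n)}=(n+1)^{-8}$, and at most $n$ nodes end at $n$. Let $n_0$ be the largest bad index, or 0 if there is none. Then
$$\mathbb E\,n_0^2\le\sum_{n\ge1}n^2(2n+1)(n+1)^{-8}\le1.$$

**Lemma 3.6.** *If $v$ fires, $n_v>2n_0$ and $d_{I_v}(x,z^*)<|v|$, then $z^*\in S$.*

*Proof.* Node $v$ and its children end at indices at least $n_v/2>n_0$, which are not bad. We first show that $z^*\in U_u$ for every input $u$.

If $v=\{n\}$, then (1) gives
$$d_{G_n}(y,z^*)>25r_n-\ell(n)-1>24r_n.$$
By Lemma 3.2, $z^*$ lies in no heavy ball, as required.

Otherwise the input comes from a child $u$ that did not fire. Every $c\in C_u$ then has $d_{I_u}(x,c)>R_u+\sigma_u$. Also $d_{I_u}(x,z^*)<2|u|\le\sigma_u$. So $d_{I_u}(z^*,c)>R_u$ for all $c\in C_u$, and $z^*$ was never removed from $U_u$.

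Since $v$ fired, some codeword is within $R_v+3\sigma_v$ of $x$ on $I_v$. The selected codeword $c$ is therefore within $R_v+4\sigma_v$, and
$$\sum_ud_{I_u}(z^*,c)=d_{I_v}(z^*,c)<R_v+5\sigma_v=\sum_uR_u.$$
Some input thus has $z^*\in B_{I_u}(c,R_u)$, so $z^*\in S$. □

**Lemma 3.7.** *The number $M$ of groups closed by time $T$ is at most $14K+10\nu+20n_0+8$.*

*Proof.* Assume $M\ge1$, and let $N$ be the largest power of two with $N\le M$, so that $M<2N$. We may assume $N>\max\{K,\nu,n_0,2\}$, since otherwise we are done. Let $v=\{1,\dots,N\}$.

*At least $N/2$ groups are retired once $v$ has been processed.* Suppose not. Then $v$ did not fire, and $I_v$ contains more than $N/2$ groups. Unrolling line 1 of Algorithm 2 gives
$$R_v\ge\sum_{n:\,G_n\subseteq I_v}r_n-5\sum_{\text{nodes }u\subseteq v}\sigma_u.$$
At least $N/4$ groups in $I_v$ have index $n>N/4$, and for these $\ell(n)\ge\ell(N)/2$. So the first sum is at least $25N\ell(N)$.

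There are $N/2^j$ nodes of size $2^j$, and $\log_2(2N)\le0.37\,\ell(N)$. Hence
$$5\sum_{u\subseteq v}\sigma_u\le15N\log_2(2N)+5N\ell(N)\sum_{j\ge0}2^{-j/2}\le23N\ell(N).$$
Therefore $R_v>0$.

By Lemma 3.4, $p(z^*)\ge e^{-K}(2/3)^N>16^{-N}$ when $v$ is processed. The loop in line 2 cannot stop with $z^*\in U_v$, because $c=z^*$ would qualify. So some codeword is within $R_v+\nu\le R_v+\sigma_v$ of $x$ on $I_v$. As $N$ is not bad, $v$ fires, a contradiction.

*Retired groups raise the weight of $z^*$.* Let $P\ge N/2$ be the number of groups retired at this point. Let $b$ of them have been retired by firings that violate a hypothesis of Lemma 3.6.

Firing nodes $u$ with $n_u\le2n_0$ retire at most $2n_0$ groups in total. Those with $d_{I_u}(x,z^*)\ge|u|\ge k_u$ retire at most $\nu$, because their sets $I_u$ are disjoint. Thus $b\le2n_0+\nu$. Lemmas 3.4 and 3.6 give
$$1\ge p(z^*)\ge e^{-K}(4/3)^{P-b}(2/3)^b=e^{-K}(4/3)^P2^{-b}.$$
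It follows that $N\le2P\le7K+5b$, and $M<2N$ gives the claim. □

*Proof of Theorem 3.1.* Privacy is Theorem 3.5. For the error, $\Pr[\ln\Theta_n>a]\le e^{-a}$ implies
$$\mathbb E\sum_{n\ge1}\max\{\ln\Theta_n-\ell(n),0\}\le\sum_{n\ge1}e^{-\ell(n)}\le1.$$
Put $\Phi'=1+K+\nu$. The triangle inequality and Lemma 3.3 give
$$\mathbb E\,d_T(x,y)=O\big(\Phi'+\mathbb E[(M+2)\ln(M+2)]\big).$$
Lemma 3.7 gives $M+2\le20\Phi'(1+n_0)$, so
$$\mathbb E[(M+2)\ln(M+2)]\le20\Phi'\,\mathbb E\big[(1+n_0)(\ln(20\Phi')+n_0)\big]=O(\Phi'\ln(1+\Phi')).$$
In the original units, $\nu=\epsilon d_T(x,z^*)/9$, so $\Phi'\le\Phi$. Undoing the normalization multiplies the error by $9/\epsilon$. If $\epsilon\Delta\le9$, then $\kappa=1$ and the algorithm remains a forecaster. □

## 4 SUPPORT FOR OTHER STRUCTURES AND QUERIES

By Kraft's inequality, any prefix-free code for streams gives a prior with $K(z)$ at most the code length of $z$. If $x$ is within distance $D$ of a stream of code length $K$, the error is
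$$O\big((D+(1+K)/\epsilon)\,\ln(2+K+\epsilon D)\big).$$
Table 1 gives examples. A constant-length prefix combines the four codes, so one run achieves all four bounds without knowing the structure or its parameters. For comparison, adding Laplace noise to each count has total error $mT/\epsilon$.

**Table 1: Code lengths for count streams of length $T$, with $\lambda=\ln(2mTV)$.**

| Structure of $z$ | What is encoded | $K(z)$ |
|---|---|---|
| $k$ constant pieces | breakpoints and values | $O(km\lambda)$ |
| period $k$ | one period | $O(km\lambda)$ |
| $k$ Lempel–Ziv phrases | pointers, lengths and new symbols | $O(km\lambda)$ |
| $m\times T$ matrix of rank $k\ge1$ | $k$ independent rows and columns, with their indices | $O(k(m+T)\lambda)$ |

The other workloads of [8] follow by post-processing. Let $E$ be the error of the released stream.

- For every $w$, sliding windows of width $w$ have expected total $L_1$ error at most $wE$, since each count enters at most $w$ windows.
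- A hierarchy of aggregations with $h$ levels has expected total error at most $hE$.
- Consider the times when a monitored quantity is more than $\gamma$ from its threshold. By Markov's inequality, the expected number of wrong answers at those times is at most $2E/\gamma$ for jumps and drops, and $wE/\gamma$ for low signals.

These bounds hold simultaneously under one budget. We do not claim that they are optimal for each workload.

## 5 FROM OFFLINE TO REAL TIME

An offline algorithm need not come with a model family. We now extract one from it. Fix $T$ and $\epsilon$, and write $d=d_T$.

**Lemma 5.1.** *For every probability measure $\mu$ on $\mathcal X^T$ there is a model family with the following property. If $k\ge1$ is an integer and*
$$\mu\{x':d(x,x')\le k/\epsilon\}\ge e^{-k},\tag{2}$$
*then some model $z$ has $\Phi_T(x,z)\le5k$.*

*Proof.* Among the streams satisfying (2), choose a maximal set $Z_k$ with pairwise distances above $2k/\epsilon$. The corresponding balls in (2) are disjoint, so $|Z_k|\le e^k$.

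Let $Z$ be the disjoint union of the $Z_k$, which is nonempty because every stream satisfies (2) for large $k$. Give each member of $Z_k$ weight $(2e)^{-k}$. The weights sum to at most 1, so normalizing them gives $K(z)\le2k$ on $Z_k$. By maximality, every $x$ satisfying (2) is within $2k/\epsilon$ of $Z_k$. □

**Theorem 5.2.** *For each $j\ge0$, let $\mathcal A_j$ be a $2^{-j}\epsilon$-private offline algorithm on $\mathcal X^T$ with error $e_j(x)$. Fix a stream $x^\circ$, and define*
$$J(x)=\lceil\log_2(1+\epsilon d(x,x^\circ))\rceil,\qquad\Psi(x)=\sum_{j=0}^{J(x)}\Big(2^{-j}e_j(x)+\frac1\epsilon\Big).$$
*There is one $\epsilon$-private real-time algorithm whose error on every $x\in\mathcal X^T$ is $O(\Psi(x)\ln(1+\epsilon\Psi(x)))$.*

*Proof.* We feed the offline algorithms one another's outputs. Let $\mu_J$ be the law of
$$\mathcal A_0(\mathcal A_1(\cdots\mathcal A_J(x^\circ)\cdots)),$$
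with independent randomness, and let $\mu=\sum_{J\ge0}2^{-J-1}\mu_J$. This measure involves no private data.

Fix $x$ and $J=J(x)$. Let $E_j$ be the closed ball of radius $2e_j(x)$ around $x$. Markov's inequality gives $\Pr[\mathcal A_j(x)\in E_j]\ge1/2$. By privacy,
$$\Pr[\mathcal A_J(x^\circ)\in E_J]\ge\frac1{2e},$$
and for every $x'\in E_{j+1}$,
$$\Pr[\mathcal A_j(x')\in E_j]\ge\tfrac12\exp\big(-4\epsilon\,2^{-(j+1)}e_{j+1}(x)\big).$$
Multiplying along the chain, and including the mixture weight, gives
$$\ln\frac1{\mu(E_0)}\le1+2(J+1)\ln2+4\epsilon\sum_{j=1}^J2^{-j}e_j(x)\le4\epsilon\Psi(x).$$
The radius of $E_0$ is at most $2\Psi(x)$, so (2) holds with $k=\lceil4\epsilon\Psi(x)\rceil$. Since $\epsilon\Psi(x)\ge1$, Lemma 5.1 and Theorem 3.1 finish the proof. □

**Corollary 5.3.** *Let $L=\ln(2+\epsilon T\Delta)$.*

*(a) For every $\alpha$, the algorithm of Theorem 5.2 has error $O((\alpha+1/\epsilon)L^2)$ on each stream with $e_j(x)\le2^j\alpha$ for all $j$.*

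*(b) Let $\mathcal X\subset\mathbb R^m$ be compact and convex, with the $L_1$ metric. Let $\mathcal F\subseteq\mathcal X^T$ be convex, or more generally star-shaped. If an $\epsilon$-private offline algorithm has error at most $\alpha$ throughout $\mathcal F$, then an $\epsilon$-private real-time algorithm has error $O((\alpha+1/\epsilon)L^2)$ throughout $\mathcal F$.*

*Proof.* (a) We may assume $\alpha\le T\Delta$. We have $J(x)+1=O(L)$, so $\Psi(x)=O((\alpha+1/\epsilon)L)$ and $\ln(1+\epsilon\Psi(x))=O(L)$.

(b) Let $\mathcal F$ be star-shaped about $x^\circ$, and let $\mathcal A$ be the offline algorithm. Let $\mathcal A_j(x)$ be a nearest point of $\mathcal X^T$ to
$$x^\circ+2^j\big(\mathcal A(x^\circ+2^{-j}(x-x^\circ))-x^\circ\big).$$
Then $\mathcal A_j$ is $2^{-j}\epsilon$-private and has error at most $2^{j+1}\alpha$ on $\mathcal F$. Apply (a). □

The hypothesis in (a) is an error bound that grows like the reciprocal of the budget. Nothing is assumed about how the offline algorithms work.

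## 6 EVALUATION

We evaluate the results through lower bounds. We ask whether $\Phi$ is the right benchmark, whether the conversion needs its hypotheses, and whether a new algorithm was needed.

### 6.1 Private forecasting implies compression

**Theorem 6.1.** *Let $\mathcal X$ be finite. For every $\epsilon$-private forecaster $\mathcal A$ on $\mathcal X^T$ with error $e(x)$, there is a model family such that every $x$ has a model $z$ with $\Phi_T(x,z)\le10(1+\epsilon\,e(x))$.*

*Proof.* Put $\mu(y)=\Pr[\mathcal A(y)=y]$. The law of the first $t$ outputs depends only on the first $t-1$ inputs. Summing successively over $y_T,y_{T-1},\dots,y_1$ therefore shows that $\mu$ is a probability distribution.

Privacy gives $\mu(y)\ge e^{-\epsilon d_T(x,y)}\Pr[\mathcal A(x)=y]$. By Markov's inequality,
$$\mu\{y:d_T(x,y)\le2e(x)\}\ge\tfrac12\exp(-2\epsilon\,e(x)).$$
Apply Lemma 5.1 with $k=\lceil2\epsilon\,e(x)+1\rceil$. □

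For finite $\mathcal X$ with $\epsilon\Delta\le9$, Theorems 3.1 and 6.1 together characterize the error guarantees of private forecasters. Up to one logarithm and an additive $O(1/\epsilon)$, they are the functions $\inf_z\{d_T(x,z)+K(z)/\epsilon\}$.

### 6.2 Limits of the conversion

Let $\epsilon\le1$ and $n=\lfloor1/\epsilon\rfloor$. Divide the first $kn$ steps into $k$ blocks of length $n$.

**Lemma 6.2.** *Let $x^u$, for $u\in\{0,1\}^k$, be count streams. Suppose that for $t$ in block $i$, the value $x^u_t$ depends only on $u_1,\dots,u_i$, and flipping $u_i$ moves it by distance 1 or 2. Then every $(\epsilon,\delta)$-differentially private real-time algorithm with $\delta\le\epsilon/100$ has error at least $kn/100$ on some $x^u$.*

*Proof.* Fix $t$ in block $i$, and let $u,u'$ differ only in bit $i$. Their streams up to time $t$ differ by at most $2n$ events. Let $O$ be the event $\rho(\hat x_t,x^u_t)<1/2$. Group privacy gives
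$$\Pr\nolimits_{u'}[O]\ge e^{-2}\Pr\nolimits_u[O]-2n\delta.$$
If $\Pr_u[O]\le1/2$, the expected error at $t$ under $u$ is at least $1/4$. Otherwise $\Pr_{u'}[O]\ge0.04$, and the expected error at $t$ under $u'$ is at least $0.02$. Average over $u$ and sum over $t$. □

Repeating the bit $u_i$ throughout block $i$ gives $2^k$ binary models and the lower bound $\Omega(\ln|Z|/\epsilon)$ stated in Section 1.

**Theorem 6.3.** *Let $\epsilon\le1$ and $0<\delta\le\epsilon/100$. For arbitrarily large $T$ there are classes of count streams of each of the following kinds.*

*(a) An $\epsilon$-private offline algorithm has error at most 1 on the class. Every $(\epsilon,\delta)$-differentially private real-time algorithm has worst-case error $\Omega(T/\ln T)$.*

*(b) For every $\eta\le\epsilon$, an $(\eta,\delta)$-differentially private offline algorithm has error $O(\ln(T/\delta)/\eta)$ on the class. Every $(\epsilon,\delta)$-differentially private real-time algorithm has worst-case error $\Omega(T)$. This class uses exponentially many states.*

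*Proof.* (a) Put the bit $u_i$ throughout block $i$. After the last block, repeat each $u_i$ another $L=\lceil(8/\epsilon)\ln(2k/\epsilon)\rceil$ times, so that $T=k(n+L)$.

Offline, add $\mathrm{Lap}(1/\epsilon)$ to the sum of each long run, compare with $L/2$, and output the stream of the decoded bits. The error is at most $Te^{-\epsilon L/2}\le1$. Lemma 6.2 gives real-time error $\Omega(kn)=\Omega(T/\ln T)$.

(b) Let the states be the binary strings of length at most $k$, and let $T=kn$. Each step of block $i$ has one event, in state $u_1\cdots u_i$. Lemma 6.2 gives the lower bound.

Offline, put $L=1+\lceil\ln(T/\delta)/\eta\rceil$. If $L\ge T$, output zeros. Otherwise let step $T-L$ lie in block $i$, and truncate the states in the last $L$ steps to at most $i$ bits. Add $\mathrm{Lap}(1/\eta)$ to each nonzero count of a truncated state, and keep those above $1+\ln(1/\delta)/\eta$. This thresholded histogram is $(\eta,\delta)$-differentially private [18].

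On $x^u$ the only nonzero count is that of $u_1\cdots u_i$. It equals $L$ and is kept with probability at least $1-1/T$. This string determines the first $T-L$ steps. Output those steps followed by zeros, or all zeros if nothing is kept. The error is at most $L+1$. □

Thus Theorem 5.2 cannot be stated with $e_0$ alone, and it does not extend to approximately private offline algorithms.

### 6.3 Comparison with PeGaSus

The *Perturber* of [8] adds $\mathrm{Lap}(1/\epsilon_p)$ to each count, where $\epsilon_p\le\epsilon$. Its *Grouper* uses independent randomness and reads the data only through sums of absolute deviations from group means. A *Smoother* is any post-processing of these two outputs.

**Theorem 6.4.** *For $\epsilon\le1$ there are two binary streams on which PeReGrine, given those two as equally weighted models, has error $O(1/\epsilon)$. With any Smoother and any parameters, PeGaSus has error $\Omega(1/\epsilon^2)$ on one of them.*

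*Proof.* Take $0,1,0,1,\dots$ and $1,0,1,0,\dots$, with $T=\lfloor1/\epsilon^2\rfloor$. The upper bound is Theorem 3.1.

Deviations are invariant under $c\mapsto1-c$, so the PeGaSus *Grouper* has the same output law on both streams. The Kullback–Leibler divergence between the *Perturber* outputs is
$$T(\epsilon_p+e^{-\epsilon_p}-1)\le T\epsilon^2/2\le1/2.$$
By Pinsker's inequality, the two inputs to the *Smoother* have total variation distance at most $1/2$. At each step the two expected errors therefore sum to at least $1/2$, and one stream has error at least $T/4$. □

## 7 RELATED WORK

Dwork et al. [10] and Chan et al. [5] introduced continual release and the use of binary trees for it. Jain et al. [17] showed that real-time release can be polynomially harder than offline release for some tasks. Black-box transformations are known for growing databases [9] and for monotone scalar statistics [14]. Our task is to release the stream itself, and our conversion gives a separate guarantee for each input.

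Chen et al. [8] adapt to stable regions, as DAWA [20] does offline. Their error analysis gives a condition under which smoothing helps within one group. Fan and Xiong [13] and Chatzikokolakis et al. [7] use predictions to save budget on time series and location traces. These works do not give a guarantee in terms of description length. Our *Grouper* descends from the sparse vector technique [12] and the private partitions of [8, 11]. Its weight update uses the inverse square root calibration of p-values [23].

The closest algorithmic results concern private prediction from $N$ experts with losses in $[0,1]$. When one expert is perfect, Asi et al. [2] obtain loss $O((\ln^2N+\ln N\ln T)/\epsilon)$ under pure privacy. Li and Ye [19] improve the dependence on the best expert's loss and retain this term. Asi et al. [1] obtain regret $\tilde O(\sqrt T+1/\epsilon)$, with hidden powers of $\ln N$ that give a privacy term $\tilde O(d^5/\epsilon)$ when $N=T^{O(d)}$. For binary streams with a perfect expert, randomized response followed by multiplicative weights [21] gives $O(\ln N/\epsilon^2)$.

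Our bound is nearly linear in $\ln N$, linear in $1/\epsilon$, and independent of $T$. This is what the conversion needs, since $\ln N$ is then comparable to $\epsilon$ times the offline error. The expert algorithms are stronger in two respects. They protect arbitrary loss vectors, while our losses are distances to public models. Also, [1, 19] have leading constant one on the best expert's loss, while we pay a logarithm.

Offline, Hardt and Talwar [15] relate pure privacy to packing, and Boedihardjo et al. [4] describe optimal accuracy under metric privacy through metric entropy. Beimel et al. [3] extract a representation from a private learner by running it on a fixed input. Theorem 5.2 iterates that idea across budgets, and Lemma 5.1 is a standard packing argument.

## 8 CONCLUSION

We presented PeReGrine, which releases a stream in real time under pure differential privacy with the error guarantee of the offline exponential mechanism, up to one logarithm. It follows that offline accuracy that scales with the reciprocal of the budget is also available in real time, up to logarithmic factors and an additive term of order $1/\epsilon$ times those factors.

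Three questions remain. We do not know whether the logarithm in Theorem 3.1 is necessary. For noisy streams, a leading constant near one on $d_T(x,z)$ would be valuable. Finally, for finite $Z$ the algorithm uses a number of arithmetic and distance operations polynomial in $|Z|$, $T$ and $\kappa$, and its constants are large. Efficient versions for the exponentially large families of Table 1 are open.

## REFERENCES

[1] H. Asi, V. Feldman, S. Kale, T. Koren, M. Singhal, and K. Talwar. 2026. A Few Experts Suffice: Near-Optimal (Private) Online Learning with Limited Subscriptions. arXiv:2612.28113.

[2] H. Asi, V. Feldman, T. Koren, and K. Talwar. 2023. Near-Optimal Algorithms for Private Online Optimization in the Realizable Regime. In *ICML*.

[3] A. Beimel, K. Nissim, and U. Stemmer. 2013. Characterizing the Sample Complexity of Private Learners. In *ITCS*.

[4] M. Boedihardjo, T. Strohmer, and R. Vershynin. 2024. Metric Geometry of the Privacy-Utility Tradeoff. arXiv:2405.00329.

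[5] T.-H. H. Chan, E. Shi, and D. Song. 2011. Private and Continual Release of Statistics. *ACM Trans. Inf. Syst. Secur.* 14, 3.

[6] K. Chatzikokolakis, M. Andrés, N. Bordenabe, and C. Palamidessi. 2013. Broadening the Scope of Differential Privacy Using Metrics. In *PETS*.

[7] K. Chatzikokolakis, C. Palamidessi, and M. Stronati. 2014. A Predictive Differentially-Private Mechanism for Mobility Traces. In *PETS*.

[8] Y. Chen, A. Machanavajjhala, M. Hay, and G. Miklau. 2017. PeGaSus: Data-Adaptive Differentially Private Stream Processing. In *CCS*.

[9] R. Cummings, S. Krehbiel, K. Lai, and U. Tantipongpipat. 2018. Differential Privacy for Growing Databases. In *NeurIPS*.

[10] C. Dwork, M. Naor, T. Pitassi, and G. Rothblum. 2010. Differential Privacy Under Continual Observation. In *STOC*.

[11] C. Dwork, M. Naor, O. Reingold, and G. Rothblum. 2015. Pure Differential Privacy for Rectangle Queries via Private Partitions. In *ASIACRYPT*.

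[12] C. Dwork and A. Roth. 2014. The Algorithmic Foundations of Differential Privacy. *Found. Trends Theor. Comput. Sci.* 9, 3–4.

[13] L. Fan and L. Xiong. 2012. Real-time Aggregate Monitoring with Differential Privacy. In *CIKM*.

[14] N. Gogate, K. Tomashevsky, and S. Zhou. 2026. A Simple Black-Box Framework for Differentially Private Continual Release on Data Streams. arXiv:2611.39229.

[15] M. Hardt and K. Talwar. 2010. On the Geometry of Differential Privacy. In *STOC*.

[16] M. Hay, A. Machanavajjhala, G. Miklau, Y. Chen, and D. Zhang. 2016. Principled Evaluation of Differentially Private Algorithms Using DPBench. In *SIGMOD*.

[17] P. Jain, S. Raskhodnikova, S. Sivakumar, and A. Smith. 2023. The Price of Differential Privacy under Continual Observation. In *ICML*.

[18] A. Korolova, K. Kenthapadi, N. Mishra, and A. Ntoulas. 2009. Releasing Search Queries and Clicks Privately. In *WWW*.

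[19] B. Li and P. Ye. 2026. Private Online Prediction from Experts with Small Losses. arXiv:2610.29575.

[20] C. Li, M. Hay, G. Miklau, and Y. Wang. 2014. A Data- and Workload-Aware Algorithm for Range Queries Under Differential Privacy. *PVLDB* 7, 5.

[21] N. Littlestone and M. Warmuth. 1994. The Weighted Majority Algorithm. *Inf. Comput.* 108, 2.

[22] F. McSherry and K. Talwar. 2007. Mechanism Design via Differential Privacy. In *FOCS*.

[23] V. Vovk and R. Wang. 2021. E-values: Calibration, Combination and Applications. *Ann. Statist.* 49, 3.
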